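# How Large Is a Successor Feature Set? Singly Exponential Growth in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A successor feature set records what every policy can achieve from every state. Its Bellman backup takes a Minkowski sum over observations, so one expects its exact size to grow faster than exponentially with the horizon. We show that in a fixed environment it never does. With $d$ features, state dimension $k$, $A$ actions and $O$ observations, the horizon-$H$ set has at most $2(eAO)^{(dk-1)H}$ vertices, and its projection onto one state has at most $2(eAO)^{(d-1)H}$. Moreover, $(2dkAO)^{C(d+k)H}$ vertices, for an absolute constant $C$, are enough to plan and match features exactly from all states. These bounds hold for arbitrary real parameters.

For $k\ge d+2$, $A\ge3$ and $O\ge2$, we construct a discounted POMDP, with jointly drawn next state and observation, in which these three sizes grow at least like $((A-1)O)^{nH}$, for $n=dk-1$, $d-1$ and $d+k-2$ respectively. In this range the first two exponents are therefore sharp, and the third upper bound is sharp up to a logarithmic factor in the exponent. All results concern exact, finite-horizon representations of known models.

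## 1 Introduction

We study the size of the *successor feature set* of Brantley, Mehri, and Gordon (2021). At a finite horizon this set is a polytope of $d\times k$ matrices. From it one can extract an optimal policy for any linear reward, or a policy that matches a demonstration. Its authors identify storage as the main obstacle to using it, and they turn to approximation on the grounds that exact representations may grow superexponentially with the horizon.

The same concern is familiar from POMDP value iteration. A backup can turn $N$ candidates into $AN^O$, which gives the usual doubly exponential bound (Kaelbling, Littman, and Cassandra 1998). Yet Pineau, Gordon, and Thrun (2006) observe that, after pruning, growth often looks singly exponential.

So, how fast can the successor feature set of a fixed environment grow, and how much of it do we need to keep?

We prove that growth is always singly exponential, at a rate bounded independently of the numbers in the model. The worst-case rate depends on what we want to preserve:

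| What we preserve | Upper bound, every environment | Lower bound, one POMDP |
|---|---|---|
| the whole set | $2(eAO)^{(dk-1)H}$ | $c\,((A-1)O)^{(dk-1)H}$ |
| outcomes from every state | $(2dkAO)^{C(d+k)H}$ | $c\,((A-1)O)^{(d+k-2)H}$ |
| outcomes from one state | $2(eAO)^{(d-1)H}$ | $c\,((A-1)O)^{(d-1)H}$ |

The lower bounds assume $k\ge d+2$, $A\ge3$, $O\ge2$ and a discount in $(0,1)$. They use a POMDP whose next state and observation are drawn jointly, and $c>0$ does not depend on $H$.

The first two rows differ by $dk$ versus $d+k$. As a result, there are environments in which all but an exponentially small fraction of the vertices can be discarded with no effect on planning or imitation. Along the way we obtain a singly exponential bound for classical $\alpha$-vectors, and a polynomial vertex bound for polytopes built from Minkowski sums and convex hulls in fixed dimension.

## 2 Background and Notation

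### Environments

An environment is a predictive state representation (PSR) with state vectors $q\in\mathbb R^k$ and an operator $T_{ao}\in\mathbb R^{k\times k}$ for each of $A$ actions and $O$ observations. After action $a$ and observation $o$, the new state is $T_{ao}q$, normalized. The one-step features are $F_aq$, with $F_a\in\mathbb R^{d\times k}$. The discount is $\gamma\in(0,1]$.

We call the environment a POMDP if $[T_{ao}]_{ij}$ is the probability of next state $i$ and observation $o$, given state $j$ and action $a$. Its valid state vectors are all beliefs. This definition includes MDPs, and models whose observation depends on the next state alone. Our lower-bound example does not have that factored form. Our upper bounds allow any real matrices.

### Policy Trees and Successor Feature Sets

A deterministic policy tree $\pi$ has a root action $a$ and a subtree $\pi(o)$ for each observation. Its successor feature matrix, written $A^\pi$ by Brantley et al., is

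$$\psi^\pi=F_a+\gamma\sum_o\psi^{\pi(o)}T_{ao},$$

with $\psi^\pi=0$ at horizon zero. The set $\Phi^{(H)}$ is the convex hull of these matrices over trees of horizon $H$.

Write $\langle m,\psi\rangle=\operatorname{tr}(m^T\psi)$. The support function $h_H(m)=\max_{\psi\in\Phi^{(H)}}\langle m,\psi\rangle$ satisfies $h_0=0$ and

$$h_H(m)=\max_a\Big[\langle m,F_a\rangle+\gamma\sum_o h_{H-1}(mT_{ao}^T)\Big].\tag{1}$$

The optimal value of state $q$ under reward weights $r\in\mathbb R^d$ is $h_H(rq^T)$.

## 3 Three Measures of Size

Let $N_{\rm all}(H)$ be the number of vertices of $\Phi^{(H)}$. This is what exact dynamic programming stores after pruning.

Let $N_q(H)$ be the number of vertices of $\Phi^{(H)}q\subset\mathbb R^d$. This is the smallest number of policies that includes an optimal one from state $q$ for every linear reward.

Planning and feature matching consult $\Phi^{(H)}$ only through its projections onto states. So, call a finite set $\Psi\subseteq\Phi^{(H)}$ *sufficient* if

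$$(\operatorname{conv}\Psi)\,q=\Phi^{(H)}q\quad\text{for every valid state }q.$$

Equivalently, $\Psi$ attains $h_H(rq^T)$ for every $r$ and every valid $q$. Let $N_{\rm suf}(H)$ be the smallest size of a sufficient set. Clearly $N_q\le N_{\rm suf}\le N_{\rm all}$.

## 4 Counting Vertices

**Theorem 1.** *For every environment, horizon $H$ and state $q$,*

$$N_{\rm all}(H)\le2(eAO)^{(dk-1)H},\qquad N_q(H)\le2(eAO)^{(d-1)H}.$$

Bounding one set in terms of its predecessor raises the count to a power at every backup. We instead track a *sum of $n$ sets*, where $n$ is the dimension of the space of directions. This larger quantity obeys a linear recurrence.

Let $f:\mathbb R^n\to\mathbb R$ be a maximum of finitely many affine functions. A *piece* of $f$ is an affine function that agrees with $f$ on a nonempty open set. Its *cell* is the interior of the set of agreement. Cells are convex and disjoint, and their union is dense. Write $p(f)$ for their number.

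We use two elementary facts. First, $p(\max(f,g))\le p(f)+p(g)$. Second, a sum of convex functions is affine on a convex set only if every summand is. So the cells of $f_1+\dots+f_s$ are exactly the nonempty intersections $C_1\cap\dots\cap C_s$, where $C_i$ is a cell of $f_i$.

The following lemma is a version of Corollary 2 of Weibel (2012). Supplement A gives a short proof that needs no general-position assumption.

**Lemma 2.** *If $s\ge n\ge1$ and $f_1,\dots,f_s$ are such functions on $\mathbb R^n$, then*

$$p\Big(\sum_{i=1}^sf_i\Big)\le\sum_{S\subseteq\{1,\dots,s\},\ |S|=n}p\Big(\sum_{i\in S}f_i\Big).$$

*Proof of Theorem 1.* Fix $n\ge1$. Let $\mathcal F_0$ be the affine functions on $\mathbb R^n$. Let $\mathcal F_H$ consist of the functions

$$\max_{1\le a\le A}\ \sum_{o=1}^O g_{ao},\qquad g_{ao}\in\mathcal F_{H-1}.$$

Each class contains zero and is closed under adding an affine function.

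Let $M_H$ be the largest value of $p(f_1+\dots+f_n)$ over $f_1,\dots,f_n\in\mathcal F_H$, so that $M_0=1$. Expanding the top level of each $f_i$ gives

$$f_1+\dots+f_n=\max_{a_1,\dots,a_n}\ \sum_{i=1}^n\sum_{o=1}^O g^i_{a_io}.$$

The maximum has $A^n$ terms, each a sum of $nO$ functions in $\mathcal F_{H-1}$. By Lemma 2,

$$M_H\le A^n\binom{nO}{n}M_{H-1}\le(eAO)^nM_{H-1}.$$

Taking $f_2=\dots=f_n=0$, we conclude that

$$p(f)\le(eAO)^{nH}\quad\text{for all }f\in\mathcal F_H.\tag{2}$$

By (1) and induction, $h_H$ composed with any affine map from $\mathbb R^n$ lies in $\mathcal F_H$.

Each vertex of a polytope in $\mathbb R^{n+1}$ is the unique maximizer on a nonempty open cone of directions. It therefore gives its own piece of the support function on at least one of the two hyperplanes where the first coordinate is $\pm1$. Apply (2) on these hyperplanes, first to $h_H$ with $n=dk-1$, and then to $r\mapsto h_H(rq^T)$ with $n=d-1$. When $n=0$, the polytope lies in a line and has at most two vertices. ∎

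## 5 Keeping Only What We Need

A sufficient set has to be correct only in rank-one directions. Up to scale, these have $d+k-2$ degrees of freedom, which suggests a smaller bound.

**Theorem 3.** *There is an absolute constant $C$ such that every environment has, at every horizon $H\ge1$, a sufficient set of at most*

$$(2dkAO)^{C(d+k)H}$$

*vertices. Also, for every $\theta>0$,*

$$N_{\rm suf}(H)\le\big(C'\,O^{\,d+k-2+\theta}\big)^H,$$

*where $C'$ depends only on $d,k,A,\theta$.*

The previous proof does not apply, because rank-one directions do not form a convex set. We instead run backward induction for many directions at once. In each round we keep a subset of the directions on which most pending action comparisons have a common answer. The remaining comparisons wait while computation proceeds elsewhere in the tree. A weighting scheme due to Cole (1987) shows that a number of rounds linear in $H$ suffices.

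The main difficulty is to keep enough directions in each round. Treating them as arbitrary points of $\mathbb R^{dk}$ would lose a factor exponential in $dk$. We prove a cutting lemma for rank-one matrices whose loss is exponential only in $d+k$, up to logarithms. Supplement B gives the details.

## 6 An Environment Where the Sets Are Large

**Theorem 4.** *Let $d\ge1$, $k\ge d+2$, $A\ge3$, $O\ge2$ and $0<\gamma<1$. Put $\Lambda=(A-1)O$. There are a POMDP with rational $T_{ao}$ and $F_a$, a belief $q_0$, and a constant $c>0$ such that, for all $H$,*

$$N_{\rm all}(H)\ge c\Lambda^{(dk-1)H},\qquad N_{\rm suf}(H)\ge c\Lambda^{(d+k-2)H},\qquad N_{q_0}(H)\ge c\Lambda^{(d-1)H}.$$

For directions near a chosen base point, optimal behavior in this POMDP has two phases. For $d+k$ steps the agent takes a *read* action, and the observations select a linear measurement of the direction. Afterward the agent guesses successive digits of that measurement. Each guess and observation multiplies the resolution by $\Lambda$. The available measurements span all linear functionals, so together they cut any smooth $n$-dimensional family of directions into a fine grid. Supplement C gives the construction.

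Thus, in this parameter range, the base $eAO$ of Theorem 1 is within a factor $3e/2$ of the best possible. For fixed $d,k,A$, Theorems 3 and 4 also identify $d+k-2$ as the exact exponent of $O$ in the worst-case growth per step of $N_{\rm suf}$.

The gap between $N_{\rm all}$ and $N_{\rm suf}$ appears already with three actions and two observations. For $k=d+2$ and $d\ge2$, the same POMDP satisfies

$$N_{\rm all}(H)\ge c\,4^{d^2H},\qquad N_{\rm suf}(H)\le2^{C''Hd\log d},$$

with $C''$ absolute. For every sufficiently large fixed $d$, the fraction of vertices that we need tends to zero exponentially in $H$.

## 7 Special Cases

With one reward, we can apply (2) on the affine hull of the belief simplex. Every $k$-state POMDP therefore has a horizon-$H$ value function with at most $(eAO)^{(k-1)H}$ $\alpha$-vectors. This confirms the observation of Pineau et al. for every fixed model. It does not conflict with hardness results in which $k$ grows with the horizon.

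With one start state, the bound does not involve $k$ at all. However large the hidden state space is, $2(eAO)^{(d-1)H}$ policies cover every linear reward.

The argument also applies outside of planning.

**Corollary 5.** *Suppose a polytope in $\mathbb R^D$ is given by an expression that combines $s$ points, counted with repetition, using Minkowski sums and convex hulls of unions. Then it has at most $2s^{5(D-1)}$ vertices.*

The expression may have any depth. The proof is in Supplement D.

## 8 Implementation

Theorem 1 also bounds the work of exact dynamic programming. Form the sums and unions in each backup two sets at a time, pruning after each merge, as in Cassandra, Littman, and Zhang (1997).

On each of the two hyperplanes used above, every intermediate support function lies in $\mathcal F_H$, since we can pad sums with zeros and maxima with repeats. So every intermediate set has at most $N=2(eAO)^{(dk-1)H}$ vertices. A merge tests at most $N^2$ candidates. The whole computation needs at most $HAON^2$ linear programs, each with at most $N^2$ constraints.

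Theorem 3, by contrast, is an existence result. We do not give an algorithm that finds a small sufficient set in time comparable to its size.

## 9 Related Work

Zhang (2010) studies POMDP backups as Minkowski sums. Convex coverage sets for successor features (Alegre, Bazzan, and da Silva 2022) correspond to our single-state projections. For two rewards, Lizotte, Bowling, and Murphy (2010) give singly exponential bounds in finite MDPs. Hrubeš and Yehudayoff (2021) prove a linear bound for the planar case of Corollary 5. In the plane, vertex counts are subadditive under Minkowski sum, which fails in higher dimensions.

Two known techniques improve on counting policy trees in general dimension. Counting regions layer by layer (Goldberg and Jerrum 1995; Raghu et al. 2017) gives an exponent quadratic in $H$. Lattice arguments, as in Pachter and Sturmfels (2004), give singly exponential bounds for rational models, but with a base that depends on the numerical data. Our exponents are linear in $H$ and our bases are independent of the data. Likewise, general bounds for multiparameter shortest paths (Barth, Funke, and Proissl 2022) are quasipolynomial in fixed dimension, whereas Corollary 5 is polynomial for the series-parallel case.

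Weibel's (2012) inequality is the closest precursor of Theorem 1. Applied to one set at a time, it still gives a doubly exponential bound. The additional step here is the recurrence on sums of $n$ sets.

Our cutting lemma is related to the homogeneous-subset theorems of Alon et al. (2005), whose loss is exponential in the dimension after linearization. Its proof uses sample compression (Littlestone and Warmuth 1986), barycentric spanners (Awerbuch and Kleinberg 2004), and the idea of inferring signs from scaled comparisons (Kane, Lovett, and Moran 2018). Our lower bound follows the pattern of repeating a one-dimensional map along independent coordinates, used for neural networks by Montúfar et al. (2014).

## 10 Conclusion

Exact successor feature sets grow at most singly exponentially in any fixed environment. In the worst case, the rate is governed by the dimension of the family of queries we must answer: $d-1$ for one state, $d+k-2$ for all states, and $dk-1$ for the whole polytope. The whole polytope can be far larger than planning and imitation require.

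We do not know whether the factor $e$ in Theorem 1, or the factor $dk$ in the base of Theorem 3, can be removed. Our lower bound also leaves open the sharp rates for fully observed MDPs, for factored observation models, and for $k<d+2$.

---

# Supplementary material

## A Cells of a sum

We prove Lemma 2. Choose a witness point in each cell of $f_1+\dots+f_s$. For each cell $C$ of each $f_i$, let $\hat C\subset C$ be the convex hull of the witnesses in $C$. Describe each $\hat C$ by finitely many linear inequalities.

Given a cell $C_1\cap\dots\cap C_s$ of the sum, let $y$ be the point of least Euclidean norm in the nonempty polytope $\hat C_1\cap\dots\cap\hat C_s$. Optimality means that $-y$ is a nonnegative combination of outer normals of inequalities tight at $y$. By Carathéodory's theorem for cones, at most $n$ normals are needed. So there is a set $S$ of $n$ indices for which $y$ is also the least-norm point of $\bigcap_{i\in S}\hat C_i$.

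Assign to our cell the pair $(S,\bigcap_{i\in S}C_i)$, whose second entry is a cell of $\sum_{i\in S}f_i$. This pair determines the cells $C_i$ for $i\in S$, and hence determines $y$. The original cell is the only one that contains $y$. So the assignment is injective. ∎

## B Small sufficient sets

### Cuttings

A linear functional *splits* a set if it takes both signs there. For $0<\delta\le1/2$, call $\kappa$ a *$\delta$-cutting bound* if the following holds. Take any nonempty finite set $Y$ of rank-one $d\times k$ matrices, and any finite list of linear functionals, with repeats allowed, that are nonzero at every point of $Y$. Then some $Y'\subseteq Y$ with $|Y'|\ge|Y|/\kappa$ is split by at most a $\delta$ fraction of the list.

**Lemma 6.**

*(a) For an absolute constant $C_0$, the number $(dk/\delta)^{C_0(d+k)}$ is a $\delta$-cutting bound.*

*(b) If $n=d+k-2\ge1$, then $C_n\delta^{-n}$ is a $\delta$-cutting bound, where $C_n$ depends only on $n$.*

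We use two published results.

*Sign patterns* (Matoušek 2002, Theorem 6.2.1). A family of $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $p\ge2$ variables has at most $(50\Delta s)^p$ sign patterns in $\{-,0,+\}^s$.

*Polynomial partitioning* (Guth 2015, Theorems 0.2 and 0.3). Given a finite set $\Gamma$ of hypersurfaces of degree at most two in $\mathbb R^n$ and $\rho\ge1$, there is a nonzero polynomial $P$ such that $\{P\ne0\}$ has at most $c_n\rho^n$ connected components, each meeting at most $c_n|\Gamma|/\rho$ of the hypersurfaces. Here $c_n$ depends only on $n$.

### Key step: proof of Lemma 6(a)

Put $D=dk$. Call a quantity *moderate* if it is at most a fixed power of $D/\delta$. Write each $m\in Y$ as $rq^T$. Given a moderate number of polynomials of moderate degree in $(r,q)$, we can *refine* $Y$ by keeping its largest subset with a common sign pattern. This loses a factor of at most a moderate quantity to the power $d+k$. We will discard at most half of $Y$ and then refine twice.

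Say that a linearly independent set $\mathcal B$ of functionals *controls* $v$ at $m$ if

$$v=\sum_{b\in\mathcal B}c_b\,b\qquad\text{and}\qquad\sum_{b\in\mathcal B}|c_b\,b(m)|\le2D\,|v(m)|.$$

In other words, evaluating $v(m)$ in this basis involves little cancellation.

**Step 1: sampling.** Draw $v_1,\dots,v_M$ independently and uniformly from the list, with $M=\lceil(10D/\delta)^2\rceil$. Call $m$ *bad* if some independent subset of the sample controls the whole sample at $m$, but controls less than a $1-\delta/2$ fraction of the list at $m$.

Fix $m$ and a set of at most $D$ sample indices, and condition on those draws. If they control less than a $1-\delta/2$ fraction of the list, they control all the other draws with probability at most $(1-\delta/2)^{M-D}$. Hence

$$\Pr(m\text{ is bad})\le(M+1)^D(1-\delta/2)^{M-D}\le\tfrac12.$$

Fix a sample for which at most half of $Y$ is bad, and discard the bad points.

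**Step 2: a common basis.** For $m\in Y$, let $\Pi(m)$ be the orthogonal projector onto

$$\mathcal L_m=\Big\{\big(v_i(y)/v_i(m)\big)_{i=1}^M:\ y\in\mathbb R^{d\times k}\Big\}\subseteq\mathbb R^M.$$

Its entries lie in $[-1,1]$. They are also rational functions of moderate degree. To see this, let the columns of $V$ be a basis of $\{(v_i(y))_i: y\in\mathbb R^{d\times k}\}$, and put $Q=\operatorname{diag}\big(\prod_{j\ne i}v_j(m)\big)V$. Then $\Pi=Q(Q^TQ)^{-1}Q^T$. So each entry is a ratio of polynomials of degree at most $4DM$ in $(r,q)$, with denominator $\det(Q^TQ)>0$ on $Y$.

Compare every entry with a grid of spacing $1/(4DM)$ in $[-1,1]$, and refine. Each entry of $\Pi(m)$ now varies by at most $1/(4DM)$ on $Y$.

Pick $m'\in Y$. Among the bases of the span of the sample that consist of sampled functionals, choose $\mathcal B$ so that the vectors $b/b(m')$ have the largest absolute determinant. By Cramer's rule, each $v_i/v_i(m')$ is a combination of these vectors with coefficients in $[-1,1]$. Writing $z_{\mathcal B}$ for the coordinates indexed by $\mathcal B$, we get

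$$\|z'\|_\infty\le D\|z'_{\mathcal B}\|_\infty\quad\text{for all }z'\in\mathcal L_{m'}.$$

Now take any $m\in Y$ and $z\in\mathcal L_m$ with $\|z\|_\infty=1$. The vector $z'=\Pi(m')z$ is within $1/(4D)$ of $z=\Pi(m)z$ in every coordinate. Therefore

$$\|z_{\mathcal B}\|_\infty\ge\frac{3/4}{D}-\frac1{4D}=\frac1{2D}.$$

So $\|z\|_\infty\le2D\|z_{\mathcal B}\|_\infty$ throughout $\mathcal L_m$.

Given $v_i=\sum_bc_bb$, choose $y$ with $b(y)=\operatorname{sign}(c_b)|b(m)|$ for every $b\in\mathcal B$. The corresponding $z$ has $\|z_{\mathcal B}\|_\infty\le1$ and $|z_i|=\sum_b|c_bb(m)|/|v_i(m)|$. Thus $\mathcal B$ controls the whole sample at $m$. Since $m$ is not bad, $\mathcal B$ controls at least a $1-\delta/2$ fraction of the list there.

**Step 3: fixing signs.** Put $J=4D^2$ and $\delta'=\delta/(2D^2J)$. For $b,b'\in\mathcal B$ and $1\le j\le J$, let $G_{bb'j}(m)$ be the sublist of functionals in the span of $\mathcal B$ whose coefficients satisfy

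$$|c_b\,b(m)|\le\frac jJ\,|c_{b'}\,b'(m)|.$$

For fixed $b,b',j$, these sublists shrink as $b(m)^2/b'(m)^2$ grows. Round their fraction of the list down to a multiple of $\delta'$. The result is monotone in that ratio and takes at most $1/\delta'+1$ values. On the finite set $Y$ it is therefore determined by the signs of at most $1/\delta'$ polynomials of the form $b(m)^2-\tau b'(m)^2$.

Refine by all these polynomials and by the $b(m)$, obtaining $Y'$. For each triple $b,b',j$, the sublists are nested and have the same rounded size. So membership varies over $Y'$ for less than a $\delta'$ fraction of the list. Summing over triples, all memberships are constant outside a $\delta/2$ fraction of the list.

Fix $m''\in Y'$. At least a $1-\delta$ fraction of the list has constant memberships and is controlled at $m''$. Let $v=\sum_bc_bb$ be such a functional. Choose $b'$ to maximize $|c_{b'}b'(m'')|$, which is positive, and put

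$$t_b(m)=\frac{c_b\,b(m)}{|c_{b'}\,b'(m)|}.$$

On $Y'$, each $t_b$ has constant sign. The memberships confine $|t_b|$ to a single subinterval of $[0,1]$ of length $1/J$. Hence $\sum_bt_b$ varies by at most $D/J=1/(4D)$. Control at $m''$ gives $|\sum_bt_b(m'')|\ge1/(2D)$. So $\sum_bt_b(m)$, which has the sign of $v(m)$, has constant sign on $Y'$. ∎

### Proof of Lemma 6(b)

Small perturbations of the points or the functionals preserve all their signs. We may therefore assume that the $(1,1)$ entry of each point is nonzero. Keep at least half of the points, so that these entries have a common sign, and divide each point by its entry. This division does not change which functionals split which subsets.

The points now have the form $\binom{1}{r'}\binom{1}{q'}^T$ with $(r',q')\in\mathbb R^n$, counted with multiplicity. The functionals become polynomials of degree at most two. Constant polynomials split nothing, so we ignore them. Add small generic constants to the others, so that their nonempty zero sets are distinct hypersurfaces.

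Apply polynomial partitioning with $\rho=\lceil c_n/\delta\rceil$. Perturb the points off $\{P=0\}$, and keep those in the most populated component. A polynomial that splits these points vanishes somewhere in that component. This happens for at most a $\delta$ fraction of the list. ∎

### Rest of the proof of Theorem 3

A *history* is a sequence $\omega=(a_1,o_1,\dots,a_t,o_t)$ of length $|\omega|=t<H$. Put $T_\omega=T_{a_to_t}\cdots T_{a_1o_1}$. A *comparison* at $\omega$ is a functional

$$m\mapsto\langle m,(\psi^\pi-\psi^{\pi'})T_\omega\rangle$$

that is not identically zero, where $\pi,\pi'$ are trees of horizon $H-t$. Call a rank-one matrix *generic* if no comparison vanishes on it. There are finitely many comparisons, each a nonzero bilinear form in $(r,q)$. So generic matrices are dense among rank-one matrices.

For generic $m$, run backward induction over all histories. At $\omega$ there are $A$ candidate trees: candidate $a$ has root $a$ and the subtrees already chosen at the histories $\omega ao$. Choose the candidate maximizing $\langle m,\psi^\pi T_\omega\rangle$, breaking ties by action index. Call the resulting table of actions the *plan* of $m$. The tree chosen at the empty history attains $h_H(m)$, and by genericity its matrix is a vertex.

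Let $Y_0$ contain one generic matrix for each plan that occurs. The vertices of these plans attain $h_H$ at every generic matrix, and by continuity at every $rq^T$. They form a sufficient set, so it remains to bound $|Y_0|$.

For $Y\subseteq Y_0$, call a history *settled* if the plans from $Y$ agree at it and at all its extensions. Call it *active* if it is unsettled but all its proper extensions are settled. Every unsettled history is active or has an active extension, and no active history extends another.

Fix an integer $\lambda\ge3$ and define

$$\Omega(Y)=\sum_{\omega\text{ active for }Y}\lambda^{|\omega|}.$$

There are at most $(AO)^{H-1}$ active histories, so $\Omega(Y_0)\le(AO\lambda)^{H-1}$.

At an active history, all points of $Y$ share the same candidates. The chosen action is then determined by the signs of at most $A^2$ fixed comparisons. List these comparisons $\lambda^{|\omega|}$ times each, for every active $\omega$. The list has length at most $A^2\Omega(Y)$. Apply a $\delta$-cutting bound $\kappa$ with $\delta=1/(A^2\lambda)$ to obtain $Y'$.

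A history that is active for $Y'$ is of one of two kinds.

1. It was active for $Y$. Then one of its comparisons splits $Y'$. Such histories have total weight at most $\delta A^2\Omega(Y)=\Omega(Y)/\lambda$.
2. It has a proper extension that was active for $Y$, with at least $\lambda$ times its weight. Distinct histories active for $Y'$ have distinct such extensions. Their total weight is again at most $\Omega(Y)/\lambda$.

So $\Omega(Y')\le(2/\lambda)\Omega(Y)$. After at most

$$R=\Big\lceil\frac{H\log(AO\lambda)}{\log(\lambda/2)}\Big\rceil$$

rounds, the weight is below one and no history is active. All remaining plans then agree, so only one point remains. Hence $|Y_0|\le\kappa^R$.

For the first bound, take $\lambda=4AO$, which gives $R=2H$. Lemma 6(a) yields

$$|Y_0|\le(4dkA^3O)^{2C_0(d+k)H}\le(2dkAO)^{6C_0(d+k)H}.$$

For the second bound, let $n=d+k-2$. If $n=0$, there are at most two vertices. Otherwise use Lemma 6(b), and choose $\lambda$, depending only on $n,A,\theta$, so that $\kappa=C_n(A^2\lambda)^n\le(\lambda/2)^{n+\theta}$. Then $|Y_0|\le\kappa\,(AO\lambda)^{(n+\theta)H}$, as required. ∎

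## C The lower bound

### The environment

Put $B=A-1$, $\Lambda=BO$ and $L=d+k$. Let $\mathbf 1$ be the all-ones row vector. Fix a rational, strictly positive, nonuniform belief $q_0$. Choose a rational basis $w,x_1,\dots,x_{k-2}$ of the zero-sum row vectors such that $wq_0=1$ and $x_iq_0=0$. Together with $\mathbf 1$, these form a basis of all row vectors. Put $y=\mathbf 1+w+\sum_ix_i$.

We use positive rational parameters $\epsilon,\eta,K$, chosen in that order and independently of $H$. Set $T_{ao}=S_{ao}/O$, where we define $S_{ao}$ by its action on our basis. For every action and observation,

$$\mathbf 1S_{ao}=\mathbf 1,\qquad wS_{ao}=\epsilon w.$$

There are $B$ *guess* actions, named by the unit-spaced numbers $a\in\{-\frac{B-1}2,\dots,\frac{B-1}2\}$. With $s_o=(o-\frac{O+1}2)/O$, set

$$x_1S_{ao}=\epsilon\Lambda\big(x_1-(a+s_o)w\big),\qquad x_iS_{ao}=\epsilon\Lambda x_i\quad(i\ge2).$$

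There is one *read* action $*$, with

$$x_iS_{*1}=\epsilon(i+1)x_i,\qquad x_iS_{*o}=\epsilon(i+1)x_i+\epsilon\eta y\quad(o\ge2).$$

All columns of these matrices sum to one. As $\epsilon\to0$, all entries tend to $1/k$, uniformly for $\eta\in[0,1]$. Fix $\epsilon\le1/(kB\Lambda)$ small enough to make every entry positive. The $T_{ao}$ then define a POMDP.

Write $m_i\in\mathbb R^k$ for the transpose of row $i$ of a direction $m$. Define

$$W(m)=wm_1,\qquad X(m)=\sum_{i=1}^dx_im_i=\langle m,E\rangle,$$

where $E$ has rows $x_1,\dots,x_d$. This is where we use $k\ge d+2$. The features are defined by

$$\langle m,F_a\rangle=2aX(m)-a^2W(m),\qquad\langle m,F_*\rangle=K\big(w-\tfrac12\epsilon^{L-1}\mathbf 1\big)m_1.$$

We can read (1) as a control problem on directions. Its reward is $\langle m,F_a\rangle$, its observation is uniform, and its update is $m_i\mapsto S_{ao}m_i$.

### Guessing

A guess multiplies $W$ by $\epsilon$ and sends $\xi=X/W$ to $\Lambda(\xi-a-s_o)$. So when $W>0$, the best value of $j$ guesses is $W\,V_j(X/W)$, where $V_0=0$ and

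$$V_j(\xi)=\max_a\big[2a\xi-a^2+G_j(\xi-a)\big],\qquad G_j(z)=\frac{\gamma\epsilon}O\sum_oV_{j-1}\big(\Lambda(z-s_o)\big).$$

**Lemma 7.** *For $j\ge1$, divide $I=[-B/2,B/2]$ into $\Lambda^{j-1}$ equal intervals. The convex function $V_j$ is not affine on any of them.*

*Proof.* By induction, $V_j$ is convex, even and $B$-Lipschitz. Indeed, the guesses and the offsets $s_o$ are symmetric about zero, $|2a|\le B-1$, and $G_j$ is even with Lipschitz constant at most $\epsilon\Lambda B\le1$.

Next we show that guess $a$ is optimal whenever $|\xi-a|\le1/2$. Its value is $\xi^2-z^2+G_j(z)$, with $z=\xi-a$. For another guess, $z'=\xi-a'$ satisfies $|z'|\ge|z|$ and $|z|+|z'|\ge1$. Therefore

$$z'^2-z^2\ge|z'|-|z|\ge G_j(z')-G_j(z),$$

which proves the claim.

The lemma holds for $j=1$ because $B\ge2$. For $j>1$, first divide $I$ into $\Lambda$ intervals of length $1/O$. Their centers are the numbers $a+s_o$. On the interval centered at $a+s_o$, guess $a$ is optimal. So $V_j$ is there a sum of convex functions, one of which is a positive multiple of $V_{j-1}(\Lambda(\xi-a-s_o))$. The argument of this term maps the interval onto $I$. By induction the term is not affine on any of the $\Lambda^{j-2}$ equal subintervals, and so neither is the sum. ∎

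### Reading

For $\nu\in\{1,\dots,O\}^L$, put

$$S_\nu=S_{*\nu_L}\cdots S_{*\nu_1},\qquad X_\nu(m)=\epsilon^{-L}\langle m,ES_\nu\rangle.$$

If $W(m)=1$, then $X_\nu(m)$ is the value of $\xi$ after $L$ reads with observations $\nu$.

**Lemma 8.** *For $\eta>0$, the $X_\nu$ span all linear functionals on $\mathbb R^{d\times k}$.*

*Proof.* Write $S=S_{*1}$. Let $z$ be the column vector with $\mathbf 1z=wz=0$ and $x_iz=1$ for all $i$. Then $S_{*2}-S=\epsilon\eta\,zy$. By multilinearity, the span of the $S_\nu$ contains every product of $L$ factors from $\{S,zy\}$. In particular, it contains

$$S^i(zy)S^j(zy)S^l=(yS^jz)\,(S^iz)(yS^l)$$

for $0\le i<d$, $0\le l<k$ and $j=L-2-i-l\ge0$. The scalar $yS^jz=\sum_{t=1}^{k-2}((t+1)\epsilon)^j$ is positive.

Our basis consists of left eigenvectors of $S$, with the distinct eigenvalues $1,\epsilon,2\epsilon,\dots,(k-1)\epsilon$. By the Vandermonde determinant, the rows $yS^l$ span all row vectors. For the same reason, the columns $ES^iz=\big(((t+1)\epsilon)^i\big)_{t=1}^d$ span $\mathbb R^d$. Their outer products span $\mathbb R^{d\times k}$. ∎

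Let $\bar m=e_1q_0^T$, so that $W(\bar m)=1$. At $\eta=0$ we have $X_\nu(\bar m)=2^Lx_1q_0=0$. Fix $\eta\in(0,1]$ small enough that every $X_\nu(\bar m)$ is interior to $I$.

### Switching between the phases

Let $U$ be a bounded convex neighborhood of $\bar m$ in the hyperplane $\{W=1\}$, on which $|\mathbf 1m_1-1|\le1/4$. Start from $m\in U$. After any $t$ steps, the reward for reading is $K\beta_t$, where

$$\beta_t=\epsilon^t-\tfrac12\epsilon^{L-1}\mathbf 1m_1.$$

This does not depend on the history. It is at least $\epsilon^{L-1}/4$ for $t<L$, and at most $-\epsilon^{L-1}/4$ for $t\ge L$.

Stochastic matrices do not increase $\ell_1$ norms. So all guess rewards reachable from $U$ have magnitude at most some $\rho$ that is independent of $K$ and $H$. The optimal value after any history of length $t$ is therefore within $\rho/(1-\gamma)$ of

$$K\sum_{t\le s<H}\gamma^{s-t}\max(\beta_s,0).$$

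It follows that the advantage of reading over any guess at time $t$ is within $2\rho/(1-\gamma)$ of $K\beta_t$. Fix $K$ with $K\epsilon^{L-1}/4>2\rho/(1-\gamma)$. Reading is then optimal exactly when $t<L$. Hence, for $H>L$ and $m\in U$,

$$h_H(m)=(\text{an affine function of }m)+\Big(\frac{\gamma\epsilon}O\Big)^L\sum_\nu V_{H-L}\big(X_\nu(m)\big).\tag{3}$$

### Counting

Consider three smooth families of directions through $\bar m$, all inside $\{W=1\}$.

| Size | Family $Z$ | Dimension $n$ |
|---|---|---|
| $N_{\rm all}$ | $\{m:W(m)=1\}$ | $dk-1$ |
| $N_{\rm suf}$ | $\{rq^T:q\text{ a positive belief},\ r_1\,wq=1\}$ | $d+k-2$ |
| $N_{q_0}$ | $\{rq_0^T:r_1=1\}$ | $d-1$ |

In each case, some $\Psi\subseteq\Phi^{(H)}$ of the stated size attains $h_H$ throughout $Z$. In the last case, take one preimage of each vertex of $\Phi^{(H)}q_0$. We will show that $|\Psi|\ge c\Lambda^{nH}$. This is trivial if $n=0$.

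By Lemma 8, some $n$ of the functionals $X_\nu$ are independent on the tangent space of $Z$ at $\bar m$. By the inverse function theorem, their joint image of $Z\cap U$ contains a closed cube inside $I^n$. Its side $c_0>0$ does not depend on $H$.

For $H>L$, let $\ell=B\Lambda^{-(H-L-1)}$. Place a grid of spacing $2\ell$ in the cube, and choose a preimage in $Z\cap U$ of each grid point. This gives at least $(c_0/2\ell)^n$ directions.

Any two of these directions differ by at least $2\ell$ in some $X_\nu$. The range between their two values contains a whole interval from Lemma 7, with $j=H-L$. So one convex summand of (3) is not affine on the segment joining the two directions. This segment lies in $U$, so $h_H$ is not affine on it either.

If one matrix of $\Phi^{(H)}$ attained $h_H$ at both ends, convexity would make $h_H$ affine on the segment. Each of our directions therefore needs its own element of $\Psi$, and

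$$|\Psi|\ge(c_0/2B)^n\,\Lambda^{n(H-L-1)}.$$

Choosing $c$ small enough to cover all three families, and the horizons $H\le L$, proves Theorem 4. ∎

## D General expressions

We prove Corollary 5 using the balancing argument of Brent (1974). The case $D=1$ is trivial, so let $n=D-1\ge1$. On each of the two hyperplanes from the proof of Theorem 1, the support function is a binary expression $f$ in $\max$ and $+$ with $s$ affine leaves.

If $s\ge2$, choose a lowest subexpression $g$ with more than $s/2$ leaves. Its children $g_1,g_2$ each have at most $s/2$ leaves. Distributing $+$ over $\max$ along the path from $g$ to the root gives

$$f=\max(g+\alpha,\ \beta).$$

Here $\alpha$ is the sum of the siblings at the $+$ nodes of that path, or zero if there are none. The expression $\beta$ comes from setting $g=-\infty$ and simplifying, and we omit it if the result is $-\infty$. Each of $\alpha,\beta$ has at most $s/2$ leaves.

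Since $g$ is $g_1+g_2$ or $\max(g_1,g_2)$, the function $f$ is a maximum of at most three sums, each of at most three expressions with at most $s/2$ leaves. By induction and padding, $f\in\mathcal F_{\lfloor\log_2s\rfloor}$ with $A=O=3$. Now (2) gives

$$p(f)\le(9e)^{n\log_2s}\le s^{5n}.$$

Adding the counts for the two hyperplanes completes the proof. ∎
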